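# How Fast Pufferfish Privacy Degrades in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish privacy of a hidden Markov model can be checked on observation sequences of bounded length $k$. For a fixed pair of initial distributions, let $\epsilon(k)$ be the least privacy budget that passes this check. We study how $\epsilon(k)$ can grow. In a model with $n$ states it is eventually infinite, asymptotically linear, or $O(k^{1-\delta})$ with $\delta=2/(n^2+n+4)$. Rates such as $k/\log k$ therefore never occur, and a single counterexample above a computable threshold of order $k^{1-\delta}$ proves that no budget suffices. Conversely, every nondecreasing function that is $O(k^{1-\delta})$ for some $\delta>0$ and meets a computability condition occurs in a model with rational probabilities, up to constant factors in its argument and value. We also characterize exactly the exponents $\alpha\in(0,1)$ for which a rational model has $\epsilon(k)=\Theta(k^\alpha)$. They include all algebraic numbers in this interval and some transcendental ones.

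## 1 Introduction

Differential privacy asks that a mechanism behave similarly on similar data sets. Pufferfish privacy [9] adds prior knowledge: the output distributions conditioned on two competing secrets must agree up to a factor $e^\epsilon$.

Liu, Wang and Zhang [11] model discrete mechanisms as hidden Markov models (HMMs) and verify Pufferfish privacy with an SMT solver. Their algorithm examines observation sequences of a given length $k$. When the model has cycles, $k$ is raised up to a preset limit. For a discretized Above Threshold mechanism, they saw the violations grow with $k$. They generalized the solver's counterexamples to a family whose privacy loss is linear in its length, and concluded that the mechanism is not private for any budget.

This raises two questions. When can a finite counterexample be generalized in this way? And what can the loss do when it is not linear? Chistikov et al. [1] proved that boundedness of the loss is undecidable for labelled Markov chains, but this does not tell us which growth rates are possible.

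We answer both questions. There is a gap just below linear growth, and every counterexample that reaches the gap can be generalized. Below the gap, any monotone behavior that is sufficiently easy to compute does occur. Our contributions are as follows.

1. In an $n$-state HMM, a loss above $Ck^{1-\delta}$ at one length forces at least linear growth. Here $\delta=2/(n^2+n+4)$, and $C$ depends on the model and its initial distributions (Section 4).
2. The exponent $\delta$ cannot be raised above $O(1/\sqrt n)$ (Section 5.1).
3. Among *constructible* functions $f$, the growth rates of privacy loss are exactly those with $f=\Theta(k)$ or $f=O(k^{1-\delta})$ for some $\delta>0$ (Section 5.2).
4. The exponents $\alpha\in(0,1)$ that occur in rational HMMs are exactly those that a context-sensitive language approximates (Section 5.3).

## 2 Preliminaries

We use the model of [11]. An HMM $H=((S,p),\Omega,o)$ has a finite state set $S$, transition probabilities $p(s,t)$, a finite set $\Omega$ of observations, and observation probabilities $o(s,\omega)$. Define
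$$M_\omega(s,t)=o(s,\omega)\,p(s,t),\qquad M_{\omega_1\cdots\omega_k}=M_{\omega_1}\cdots M_{\omega_k}.$$
From an initial distribution $\pi$, the word $w\in\Omega^*$ is observed with probability $\Pr(w\mid\pi)=\pi M_w\mathbf 1$. Let $e^{-\lambda}$ be the least positive entry of the matrices $M_\omega$. Every positive entry of $M_w$ lies in $[e^{-\lambda|w|},1]$.

A *weighted automaton* over an alphabet $\Sigma$ consists of a row vector $\iota$, matrices $A_\sigma$ for $\sigma\in\Sigma$, and a column vector $\eta$, all nonnegative and rational. It computes the function $w\mapsto\iota A_w\eta$.

A *counter machine* has a nondeterministic finite control and finitely many nonnegative counters. In one step it may test counters for zero and change each by at most one. By storing tape contents as numbers, it can simulate a Turing machine that uses space $y$, input included, in $2^{O(y)}$ steps [6].

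For nondecreasing functions we write $f\approx g$ if there is an integer $C$ such that, for all $k\ge1$,
$$f(k)\le Cg(Ck)+C\quad\text{and}\quad g(k)\le Cf(Ck)+C.$$
If $f\ge1$ and $f(2k)=O(f(k))$, this simply means $1+g=\Theta(f)$.

## 3 Pufferfish Privacy Loss

A prior and a pair of secrets give two initial distributions $\pi,\tau$, obtained by conditioning the prior on each secret.

**Definition 1.** The *privacy loss* of $(H,\pi,\tau)$ at length $k$ is
$$\epsilon(k)=\max_{|w|\le k}\left|\ln\frac{\Pr(w\mid\pi)}{\Pr(w\mid\tau)}\right|.$$
Words that are impossible under both distributions are ignored. A word that is impossible under exactly one contributes $\infty$. The model is *rational* if all probabilities in $H,\pi,\tau$ are rational.

The function $\epsilon(k)$ is nondecreasing. The mechanism protects the two secrets in both directions with budget $\epsilon_0$ exactly when $\epsilon(k)\le\epsilon_0$ for all $k$. A scenario with finitely many priors and secret pairs gives the maximum of finitely many such functions. We do not consider infinite families of priors.

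*Example 1.* Apply the truncated $\frac12$-geometric mechanism of [11] repeatedly to the same count. The counts 1 and 2 have output distributions $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac16,\frac23)$. Hence $\epsilon(k)=k\ln2$, and a worst sequence is found by repeating a worst observation. ∎

## 4 Generalizing Finite Counterexamples

In general, repeating a counterexample does not increase the loss, because the second copy starts from different hidden states. We show that one can instead repeat selected parts of it, at a sublinear cost.

**Theorem 1.** *Let $H$ have $n$ states, let $\pi,\tau$ be initial distributions, and put $\delta=2/(n^2+n+4)$. There is a constant $C$ such that, with $c_k=\lceil Ck^{1-\delta}\rceil$,*
$$\epsilon\big(r(k+c_k)\big)\ \ge\ r\big(\epsilon(k)-c_k\big)\qquad\text{for all integers }k,r\ge1.$$
*For rational models, $C$ can be computed from $(H,\pi,\tau)$.*

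The proof is in Appendix 1.

**Corollary 1.** *Exactly one of the following holds.*

1. *$\epsilon(k)=\infty$ for some $k$.*
2. *$\epsilon(k)/k$ converges to a positive real number.*
3. *$\epsilon(k)\le c_k$ for all $k\ge1$.*

*Proof.* Suppose the loss is always finite. Then $\epsilon(k)\le\lambda k+O(1)$. Let $\Lambda=\liminf\epsilon(k)/k$. Theorem 1 and monotonicity give
$$\Lambda\ge\frac{\epsilon(k)-c_k}{k+c_k}\qquad\text{for every }k.$$
Since $c_k=o(k)$, it follows that $\Lambda\ge\limsup\epsilon(k)/k$, so the limit exists. If case 3 fails, the same inequality gives $\Lambda>0$. The three cases are mutually exclusive. ∎

This gives a sound stopping rule for the algorithm of [11]. If it finds a sequence of length $k$ whose loss exceeds $c_k$, the mechanism is not private for any budget. The rule eventually applies to every model in cases 1 and 2. Our constant $C$ is too large for practical use, however.

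## 5 Sublinear Loss in Hidden Markov Models

Section 5.1 introduces a way to build HMMs. Section 5.2 uses it to realize growth rates in case 3, and Section 5.3 treats pure powers.

### 5.1 Scores as Hidden Markov Models

**Definition 2.** A function $h:\Sigma^*\to\mathbb R$ is a *score* if $2^{h}=N/D$, where $N$ and $D$ are strictly positive functions computed by weighted automata.

**Lemma 1.** *For every score $h$ there is a rational model such that, for all $k\ge0$,*
$$\Big|\epsilon(k+2)-\ln2\cdot\max_{|w|\le k}\max(0,h(w))\Big|\le\ln2.$$
*If the two automata have $q$ states in total, the HMM has $O(q|\Sigma|)$ states.*

*Proof.* Take the disjoint union of the two automata, with matrices $A_\sigma$, final vector $\eta$, and initial vectors $\iota_N,\iota_D$. Multiply all entries by a small positive rational, which leaves $N/D$ unchanged. We may then assume that $\iota_N+\iota_D$ and all matrix rows have sum at most 1, and that $\eta\le\frac12$.

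Send all missing mass to a new sink with $\eta=0$. The result is a probabilistic automaton. From the initial distributions that complete $\iota_N+\iota_D$ and $\iota_D$, it accepts $w$ with probabilities $N(w)+D(w)$ and $D(w)$. Both are at most $\frac12$.

The HMM has a state $(s,\sigma)$, emitting $\sigma$, for each automaton state $s$ and each $\sigma\in\Sigma\cup\{\#\}$. It also has absorbing states $\top,\bot$ that emit their names.

- For $\sigma\in\Sigma$, it moves from $(s,\sigma)$ to $(t,\sigma')$ with probability $A_\sigma(s,t)/(|\Sigma|+1)$.
- From $(s,\#)$ it moves to $\top$ with probability $\eta(s)$, and otherwise to $\bot$.

Under $\pi$ and $\tau$, the first component follows the respective initial distribution and the second is uniform.

For $w\in\Sigma^*$ and $j\ge1$, the likelihood ratio is 1 on $w$ and $w\#$. It lies in $[\frac12,1]$ on $w\#\bot^j$, and it equals $1+2^{h(w)}$ on $w\#\top^j$. No other sequences occur, and the bound follows. ∎

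*Example 2.* Let $\Sigma=\{\mathtt a,\ddagger_1,\dots,\ddagger_d\}$ and $h_0=1$. To define $h_i(w)$, split $w$ at the letters $\ddagger_i$ into $w_1,\dots,w_l$ and put
$$2^{-h_i(w)}=\prod_j2^{-h_{i-1}(w_j)}+\sum_j2^{-|w_j|}.$$
The product is computed by restarting the previous automaton at each $\ddagger_i$. The sum needs three more states. So $h_d$ is a score, and its HMM has $O(d^2)$ states.

We claim that $h_i(w)\le(|w|+1)^{i/(i+1)}$. If $y=h_i(w)>0$, then $y\le|w_j|$ for every $j$. By induction,
$$y\le\sum_j(|w_j|+1)^{1-1/i}\le(|w|+1)\,y^{-1/i},$$
which proves the claim.

For a matching word, fix $m\ge3$ and let $v_0=\mathtt a^{2m}$. Let $v_i$ consist of $m$ copies of $v_{i-1}$ separated by $\ddagger_i$. Since $|v_{i-1}|\ge2m^i$, we have
$$h_i(v_i)\ge\min\big(m\,h_{i-1}(v_{i-1}),\,m^i\big)-1.$$
Hence $h_d(v_d)\ge m^d-m^{d-1}-\dots-1\ge m^d/2$, while $|v_d|\le3m^{d+1}$. Therefore $\epsilon(k)=\Theta(k^{1-1/(d+1)})$. ∎

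The best exponent $\delta$ in Corollary 1 thus lies between $2/(n^2+n+4)$ and $O(1/\sqrt n)$.

### 5.2 Realizable Growth Rates

The loss of a rational model is computable, so a converse to Corollary 1 needs a computability assumption.

**Definition 3.** A nondecreasing function $f:\{1,2,\dots\}\to[1,\infty)$ is *constructible* if for every $\gamma>0$ there are a constant $C$ and a counter machine with the following behavior on each input $x\in\mathbb N$:

- every halting run outputs an integer $i\ge0$ with $2^i\le Cf(2^x)$;
- some run halts within $C2^{\gamma x}$ steps and outputs $i$ with $2^i\ge f(2^x)/C$.

It suffices that $\log_2f(2^x)$ can be computed up to an additive constant in space $o(x)$, with $x$ given in binary. This covers $k/\log k$, $\sqrt k\log k$, $2^{\sqrt{\log k}}$, $\log\log k$ and $\log^*k$, adjusted at small $k$. No smoothness is required.

**Theorem 2.** *Let $f$ be constructible. Some HMM has privacy loss $\epsilon\approx f$ if and only if $f(k)=\Theta(k)$ or $f(k)=O(k^{1-\delta})$ for some $\delta>0$. In that case the model can be chosen rational.*

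Necessity follows from Corollary 1, and Example 1 realizes the linear case. The remaining case is proved in Appendix 2.

*Example 3.* No HMM has loss $\Theta(k/\log k)$, but some HMM has loss $\Theta(\log^*k)$. The latter is not private for any budget.

The loss can also oscillate. Let $f(k)=T^{0.99}$, where $T$ is the largest of the towers $1,2,2^2,2^{2^2},\dots$ not exceeding $k$. Theorem 2 gives one HMM whose loss is $O(\log k)$ along one infinite sequence of lengths and $\Omega(k^{0.99})$ along another. ∎

### 5.3 Realizable Exponents

For pure powers we can identify the exact computability condition. Recall that the context-sensitive languages are those recognized in nondeterministic linear space [10].

**Theorem 3.** *Let $0<\alpha<1$. Some rational model has $\epsilon(k)=\Theta(k^\alpha)$ if and only if there is a context-sensitive language that contains $\mathtt a^x\mathtt b^i$ whenever $i\le\alpha x-1$, and does not contain it whenever $i>\alpha x$.*

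*Proof.* "If" direction: By Theorem 2 it suffices to show that $k^\alpha$ is constructible. On input $x$, let $y=\lfloor x/K\rfloor$ for a constant $K$. The machine either outputs 0, or guesses $i\le y$, verifies that $\mathtt a^y\mathtt b^i$ is in the language, and outputs $Ki$. Every output is at most $\alpha x$. Some output is at least $\alpha x-3K$ and is produced in $2^{O(y)}+\mathrm{poly}(x)$ steps. For large $K$ this is $O(2^{\gamma x})$.

"Only if" direction: Suppose $k^\alpha/C-C\le\epsilon(k)\le Ck^\alpha$ for all $k\ge1$. Fix a large even constant $K$. On input $\mathtt a^x\mathtt b^i$, put $k=2^{Kx}$ and guess a word $w$ of length at most $k$, one letter at a time.

Maintain the vectors $\pi M_w$ and $\tau M_w$ in floating point. Their nonzero entries are at least $e^{-O(k)}$, and no subtraction occurs. So $O(\log k)$ bits per entry keep the rounding error of each step within a factor $e^{\pm1/k}$. If $w$ is possible, we obtain its absolute log-likelihood ratio with additive error at most 3. Accept if this estimate is at least $2^{Ki+K/2}$. The procedure uses linear space.

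If $i\le\alpha x-1$, then $\epsilon(k)\ge2^{Ki+K}/C-C$, so some guess is accepted. If $i>\alpha x$, then $\epsilon(k)\le C2^{Ki}$, so none is. Both conclusions hold once $K$ is large enough in terms of $C$. ∎

The condition holds whenever $\alpha$ can be approximated to $j$ bits in time polynomial in $j$. For instance, there are rational HMMs with loss $\Theta(k^{1/\sqrt2})$ and $\Theta(k^{1/e})$.

## 6 Related Work

*Likelihood ratios in Markov models.* The closest work is that of Chistikov et al. [1]. Besides their undecidability theorem, they decide boundedness for one-letter alphabets and other restricted classes. Over one letter, weights have the form $\rho^kk^j$ up to constants along arithmetic progressions. A finite log-ratio is then bounded, logarithmic or linear. Darwin and Kiefer [5] study likelihood ratios of HMMs along random sequences, whereas privacy concerns the worst sequence. Varney and Morris [16] study irregular growth of norms of matrix products. We know of no earlier gap theorem or realization theorem for worst-case likelihood ratios.

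*Automata and growth functions.* Fractional powers are known for automata that take a minimum or maximum over runs. Simon [15] obtained rates $k^{1/j}$, and Example 2 builds on the block-counting idea behind such examples. Colcombet, Daviaud and Zuleger [3] showed that a related growth exponent of max-plus automata is always rational, in contrast with Theorem 3.

The induction in Appendix 1 follows the pattern of proofs of Simon's factorization forest theorem [14]. Colcombet and Daviaud [2] used that theorem to compare distance automata approximately. The counter test in Appendix 2 goes back to Freivalds [7] and to Condon and Lipton [4]. The form of Theorems 2 and 3 is inspired by the description of Dehn functions by Sapir, Birget and Rips [13].

## Appendix 1

We prove Theorem 1. Given a word $w$, we seek a word about $r$ times as long whose matrix resembles the entrywise $r$-th power of $M_w$.

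Say that $w$ is *$c$-scalable at $(s,t)$* if for every $r\ge1$ there is a word $W$ such that

- (S1) $|W|\le r(|w|+c)$;
- (S2) $M_W(s,t)\ge(e^{-c}M_w(s,t))^r$;
- (S3) $M_W(s',t')\le(e^{c}M_w(s',t'))^r$ for all $s',t'$.

We call $c$ the *cost*, and call $w$ *$c$-scalable* if this holds at every pair. It suffices to check the pairs with $M_w(s,t)>0$. At other pairs (S2) is vacuous, and if $M_w=0$ we can take $W=w$.

**Lemma 2.** *(a) Every word $w$ is $\lambda|w|$-scalable.*

*(b) Let $w=w_1\cdots w_l$, where $w_i$ is $c_i$-scalable at $(s_{i-1},s_i)$. Suppose $c_0\ge0$ and $\prod_iM_{w_i}(s_{i-1},s_i)\ge e^{-c_0}M_w(s_0,s_l)$. Then $w$ is $(c_0+c_1+\dots+c_l)$-scalable at $(s_0,s_l)$.*

*(c) If each $w_i$ is $c_i$-scalable, then $w_1\cdots w_l$ is $\sum_i(c_i+\ln n)$-scalable.*

*Proof.* For (a), take $W=w$. For (b), concatenate the words $W_i$. Conditions (S1) and (S2) are immediate. For (S3), expand over the intermediate states and use $\sum a_j^r\le(\sum a_j)^r$. For (c), choose the intermediate states that maximize the product and apply (b). ∎

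Let $[w]=\{(s,t):M_w(s,t)>0\}$ be the *support* of $w$. Supports form a finite monoid $\mathcal B$ under composition of relations, and $[ww']=[w][w']$.

**Lemma 3.** *Let $z=xz_0y$ and $g$ be words with $[zgx]=[x]$ and $[ygz]=[y]$. If $(t,s)\in[g]$, then $z$ is scalable at $(s,t)$ with cost $(\lambda+1)(|x|+|y|+|g|)+2\ln n$.*

*Proof.* Take $W=z(gz)^{r-1}$. Condition (S1) is clear, and (S2) follows from $M_g(t,s)\ge e^{-\lambda|g|}$.

For (S3), expand $M_W(s',t')$ over the states $s_j,t_j$ at the two ends of the $j$-th copy of $z_0$. There are $n^{2r}$ terms, each at most $\prod_jM_{z_0}(s_j,t_j)$. In a nonzero term,
$$(s',s_j)\in[(zg)^{j-1}x]=[x],\qquad(t_j,t')\in[y(gz)^{r-j}]=[y].$$
Hence $M_z(s',t')\ge e^{-\lambda(|x|+|y|)}M_{z_0}(s_j,t_j)$ for every $j$, which gives (S3). ∎

The cost in Lemma 3 does not depend on $|z_0|$. We now look for such factors $z$ with short ends.

For $u,v\in\mathcal B$, write $u\le v$ if $u\in\mathcal Bv\mathcal B$. Write $u\sim v$ if $u\le v\le u$, and $u<v$ if $u\le v$ but $u\not\sim v$. We use two standard facts about finite monoids [12].

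- (F1) If $vu\sim u$, then $u=\gamma vu$ for some $\gamma\in\mathcal B$. Symmetrically, $uv\sim u$ implies $u=uv\gamma$ for some $\gamma$.
- (F2) If $u\sim v\sim uv$, then $u$ is equivalent to an idempotent.

The *depth* of $u$ is the largest $d$ for which there are idempotents $e_1>\dots>e_d\ge u$. It is at least 1 because of the identity.

Jecker [8] proved that a submonoid of the $n\times n$ Boolean matrices that is isomorphic to $(\{1,\dots,d\},\max)$ has $d\le(n^2+n+2)/2$. This bounds the depth. Indeed, if $e,e'$ are idempotents with $e'=uev$, then $e''=eve'ue$ is an idempotent with $e''\sim e'$ and $ee''=e''e=e''$. Making this replacement down the chain, and adjoining the identity if necessary, produces such a submonoid with at least $d$ elements.

**Lemma 4.** *There is a constant $C$ such that every nonempty word $w$ whose support has depth $d$ is $C|w|^{1-1/(d+1)}$-scalable.*

*Proof.* We use downward induction on the finitely many $\sim$-classes. Implied constants depend only on $H$. Let $u=[w]$ and $k=|w|$. Every factor of $w$ has support $\ge u$.

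*Pieces.* Repeatedly cut off the shortest nonempty prefix whose support is equivalent to $u$, and attach the remainder to the last such prefix. This gives $w=w_1\cdots w_l$. Every nonempty concatenation of consecutive pieces has support equivalent to $u$.

Each piece has the form $w'\omega w''$, where $\omega$ is a letter and each of $w',w''$ is empty or has support $>u$. If $l=1$, the induction hypothesis and Lemma 2 finish the proof.

Let $l\ge2$. By (F2), $u$ is equivalent to an idempotent, so all elements $>u$ have depth at most $d-1$. Each piece is therefore $O(|w_i|^{1-1/d})$-scalable. Put
$$L=k^{1-1/(d+1)}\ge\sqrt k.$$
Call a piece *short* if its length is at most $L$, and *long* otherwise. Then
$$\sum_{w_i\text{ long}}|w_i|^{1-1/d}\le kL^{-1/d}=L.\tag{1}$$
In particular, there are at most $L$ long pieces.

*Loops.* Fix $(s,t)$ with $M_w(s,t)>0$. This entry is the sum of the weights $\prod_iM_{w_i}(s_{i-1},s_i)$ of the sequences $s=s_0,\dots,s_l=t$. Given a sequence of positive weight, label each cut $i\in\{0,\dots,l\}$ by
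$$\big(s_i,\ [w_1\cdots w_i],\ [w_{i+1}\cdots w_l]\big).$$
There are at most $Q=n|\mathcal B|^2$ labels.

Starting at cut 0, move to the last cut with the same label, advance by one piece, and repeat until the word ends. Call each nonempty factor skipped between equal labels a *loop*. No label is used twice, so there are at most $Q$ loops and at most $Q$ pieces outside them.

In each loop with at least two short pieces, call the factor from the first short piece through the last a *core*. Now $w$ is a concatenation of at most $Q$ cores, at most $2Q$ other short pieces, and some long pieces. These are $O(L)$ factors in total.

The loops can be positioned in at most $(k+1)^{2Q}$ ways. Fix the positions that carry the most weight. Among the sequences with these positions, fix the states at the factor boundaries that carry the most weight. The product of the corresponding matrix entries is at least
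$$(k+1)^{-2Q}\,n^{-O(L)}M_w(s,t)=e^{-O(L)}M_w(s,t).\tag{2}$$

*Cores.* Let $z=xz_0y$ be a core, where $x,y$ are its first and last pieces. Let $\hat s,\hat t$ be its fixed boundary states, and let $x'zy'$ be its loop. Some sequence of positive weight has the fixed positions and states. That sequence has the same state at both ends of the loop, so $(\hat t,\hat s)\in[y'x']$. Let $g$ be a shortest word with $[g]=[y'x']$. Then $|g|<|\mathcal B|$.

Write $w=w^-x'zy'w^+$ and $\beta=[w^-x']$. The labels at the two ends of the loop agree, so $[w^-x'zy']=[w^-]$ and hence $\beta[zg]=\beta$.

Since $\beta[x]\sim[x]$, fact (F1) gives $\gamma$ with $\gamma\beta[x]=[x]$. As $z$ begins with $x$, also $\gamma\beta[z]=[z]$. Therefore
$$[zgx]=\gamma\beta[zg][x]=\gamma\beta[x]=[x].$$
The symmetric argument, using the third component of the labels, gives $[ygz]=[y]$. By Lemma 3, the core is $O(L)$-scalable at $(\hat s,\hat t)$.

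The other short pieces cost $O(L)$ in total by Lemma 2(a), and the long pieces cost $O(L)$ by (1). With (2), Lemma 2(b) shows that $w$ is $O(L)$-scalable at $(s,t)$. ∎

*Proof of Theorem 1.* The claim is trivial if $\epsilon(k)$ is $0$ or $\infty$. Otherwise, after swapping $\pi$ and $\tau$ if necessary, some nonempty $w$ with $|w|\le k$ satisfies
$$\Pr(w\mid\pi)=e^{\epsilon(k)}\Pr(w\mid\tau)>0.$$
By Lemma 4 and the bound on the depth, $w$ is $c$-scalable with $c=O(k^{1-\delta})$.

Let $\nu$ be the least positive entry of $\pi$ and $\tau$. Choose $s,t$ with $\pi(s)>0$ and $M_w(s,t)\ge\Pr(w\mid\pi)/n$. Let $W$ satisfy (S1)–(S3) at $(s,t)$. Then
$$\Pr(W\mid\pi)\ge\nu\left(\frac{e^{-c}\Pr(w\mid\pi)}{n}\right)^r$$
and
$$\Pr(W\mid\tau)\le\sum_{\tau(s')>0}\sum_{t'}\big(e^cM_w(s',t')\big)^r\le\left(\frac{e^c\Pr(w\mid\tau)}{\nu}\right)^r.$$
So $W$ has loss at least $r\big(\epsilon(k)-2c-\ln(n/\nu^2)\big)$ and length at most $r(k+c)$. All constants in this appendix are obtained effectively from $n$, $\lambda$ and $\nu$. ∎

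## Appendix 2

We finish the proof of Theorem 2. Write $a\oplus b=\log_2(2^a+2^b)$.

**Lemma 5.** *Let $h,h'$ be scores. The following are also scores:*

1. *the sum of the integer weights along the run of a complete deterministic finite automaton, plus an integer constant;*
2. *$h+h'$, $h-h'$ and $h\oplus h'$;*
3. *$\sum_jh(w_j)$ and $\bigoplus_jh(w_j)$, where $w_1,\dots,w_l$ result from splitting the input at a fixed letter;*
4. *the function equal to $h$ on a regular language and to $0$ elsewhere.*

*Proof.* For item 1, replace each weight $a$ by $2^a$. Functions computed by weighted automata include indicators of regular languages. They are closed under sums and pointwise products, by direct sums and tensor products. This gives items 2 and 4.

For item 3, let $2^h=N/D$. Replacing the matrix of the separator by $\eta\iota$ gives automata for $\prod_jN(w_j)$ and $\prod_jD(w_j)$. It remains to compute $\sum_jN(w_j)\prod_{i\ne j}D(w_i)$. This is done by automata for $D$, $N$ and $D$ in succession, with a nondeterministic choice of the one part read by $N$. ∎

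Let $f$ be constructible with $f(k)=O(k^{1-\delta})$ and $0<\delta<1$. Fix an integer $d\ge2/\delta$. Implied constants may depend on $f$ and $d$.

An error in one computation will lower our score by only a constant. We therefore use many copies of a short computation. They are arranged in a tree that ties the number of copies to their output.

*Construction of the leaves.* Take the machine of Definition 3 for $\gamma=\delta/2$. A new counter machine starts with all counters zero, guesses $x$, and runs that machine to obtain $i$. It sets $j=\lfloor\min(i,x)/d\rfloor$ and computes
$$m=2^j,\qquad V=2^{\lceil(x-dj)/2\rceil}$$
by repeated doubling. It then halts with output $m$.

A configuration is written as the name of the next transition, or a halting symbol, followed by the counter values in unary with one letter per counter. In the last configuration, the output is written with a special letter $\mathtt a$. The *transcript* of a run lists its configurations, separated alternately by $\flat$ and $\sharp$. Transcripts have two properties.

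- (T1) Every halting run has $m^d=O(f(2^x))$, and its transcript has length at least $2^x/(2m^d)$.
- (T2) For every $x$, some halting run has $m^d=\Omega(f(2^x))$ and a transcript of length $O(2^x/m^d)$.

For (T1), we have $m^d\le2^i$. Also, one counter passes through all values up to $V$, so the length is at least $V^2/2$.

For (T2), use the fast run from Definition 3. Then $m^d\ge2^{\min(i,x)-d}=\Omega(f(2^x))$. Moreover $V^2=\Theta(2^x/m^d)=\Omega(2^{\delta x})$, and $m\le2^{x/d}\le2^{\delta x/2}$. The whole run thus takes $O(V)$ steps, and its transcript has length $O(V^2)$.

A *leaf* is any word in transcript format that passes the following checks. It starts in the initial configuration, consecutive transitions have matching control states, zero tests agree with the written values, and exactly the last configuration halts. Leaves form a regular language.

For a counter and two consecutive configurations, let $\Delta$ be the new value minus the old value minus the prescribed change. A leaf is *valid*, meaning that it is a transcript, exactly when every $\Delta$ is zero. Its *penalty* is
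$$P=4\sum_\Delta\big((\Delta\oplus-\Delta)-1\big).$$
The penalty is $0$ on valid leaves and at least $4\log_2(5/4)>1$ on the others. It is a score by Lemma 5. Splitting at $\sharp$ handles the pairs of configurations joined by $\flat$, and splitting at $\flat$ handles the rest.

*Construction of the trees.* A tree of height 0 is a leaf. A tree of height $i$ is a nonempty list of trees of height $i-1$, its children, separated by $\ddagger_i$. For a tree $v$, let $A(v)$ count its letters $\mathtt a$, and let $B(v)$ count its leaves. With $c$ ranging over the children of $v$, define
$$P(v)=\sum_cP(c)+\log_2\sum_c\left(2^{A(c)-B(v)}+2^{B(v)-A(c)}\right).$$
Then $P\ge0$, and
$$P(v)\ge\sum_cP(c)+\max_c|A(c)-B(v)|.\tag{3}$$
Let $h=B-4P$ on trees of height $d$, and $h=0$ on other words. By Lemma 5 and induction on the height, $h$ is a score.

**Lemma 6.** *Suppose a tree of height $d$ with $B$ leaves has $h>0$. Then at least $B/4$ of its leaves are valid and have an output $m$ with*
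$$3^{-d}B^{1/d}\le m\le9B^{1/d}.$$

*Proof.* Put $\Gamma(v)=B(v)+P(v)$. By (3), we have $\Gamma(v)\ge\sum_c\Gamma(c)$, and $\Gamma(v)\ge A(c)$ for every child $c$. We claim that at height $i\ge1$,
$$A(v)\le\Gamma(v)^{(i+1)/i}.\tag{4}$$
At height 1, $A(v)\le B(v)\max_cA(c)\le\Gamma(v)^2$. At height $i+1$, each child satisfies
$$A(c)=A(c)^{1/(i+1)}A(c)^{i/(i+1)}\le\Gamma(v)^{1/(i+1)}\Gamma(c).$$
Summing over the children proves (4).

Call a node *bad* if $P(v)>B(v)/2$. The maximal bad nodes have disjoint subtrees, and the root has penalty below $B/4$. So these subtrees contain fewer than $B/2$ leaves.

Consider any other leaf. Its penalty is at most $\frac12$, so it is valid. Let $A_i,B_i$ be the counts at its ancestor of height $i$, so that $A_0=m$ and $B_d=B$. None of these ancestors is bad. By (3) and (4),
$$B_{i+1}\le2A_i\quad(0\le i<d),\qquad A_i\le(3B_i/2)^{(i+1)/i}\quad(1\le i\le d).$$
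Thus $B_1\le2m$, and $B_{i+1}^{1/(i+1)}\le3B_i^{1/i}$ for $1\le i<d$. This gives $B^{1/d}\le3^dm$.

Finally, (4) shows that the root contains at most $\frac94B^{1+1/d}$ letters $\mathtt a$. So at most $B/4$ leaves contain more than $9B^{1/d}$ of them. Discarding these leaves proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 1 to $h$.

*Upper bound.* Let $h(w)>0$, and let $w$ have $B$ leaves. Take a shortest leaf among those given by Lemma 6, and let $x,m$ be its parameters. By (T1),
$$|w|\ge\frac B4\cdot\frac{2^x}{2m^d}\ge\frac{2^x}{8\cdot9^d}.$$
Since $f$ is nondecreasing,
$$h(w)\le B\le3^{d^2}m^d=O(f(2^x))=O\big(f(8\cdot9^d|w|)\big).$$
Hence $\epsilon(k)\le Cf(Ck)+C$ for some $C$.

*Lower bound.* Given $k$, put $x=\lceil\log_2k\rceil$ and take the transcript from (T2). Let $w$ be the complete $m$-ary tree of height $d$ with this transcript at every leaf. Its length is $O(2^x)=O(k)$.

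At a node $v$ of height $i\ge1$, every child has $A(c)=m^i=B(v)$. So each internal node adds $\log_2(2m)$ to the penalty, and the leaves add nothing. There are at most $dm^{d-1}$ internal nodes. Therefore
$$h(w)\ge m^d-4dm^{d-1}\log_2(2m)\ge m^d/2-O(1).$$
Since $m^d=\Omega(f(k))$, we obtain $f(k)\le C\epsilon(Ck)+C$ for some $C$. Thus $\epsilon\approx f$. ∎
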